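# The Feature Selection Path and the Global Optimum of Kernel Feature Weighting on Random Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel ridge regression with one learned weight per feature in a Gaussian kernel, a fixed ridge $\lambda$ and a bounded $L_1$ budget on the weights. The features are independent random signs and $d/n\to\gamma$. For $\gamma<1$ and noisy responses on which every single feature has small influence, we prove that the feature selection path is asymptotically a part of the Lasso path, traversed forwards and then backwards. For every $\gamma$, we compute the limit of the global minimum of the non-convex objective. Here the response is a linear function with Gaussian coefficients, plus any function of boundedly many features, plus Gaussian noise. For linear responses and $\gamma<1$, the two results give an exact criterion for the path to reach the global minimum up to $o(n)$. It does so when $\gamma\lambda$ is large. It misses by order $n$ when $\gamma$ is small, the budget is large and the signal is sparse or weak. Every global minimizer then puts constant weight on some feature, even if the response is pure noise.

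## 1 Introduction

A kernel machine relies on a notion of similarity, and irrelevant features corrupt it. A standard remedy gives each feature its own weight, as in the ARD-Gaussian kernel $k(x,z)=\exp(-\frac12\sum_j\beta_j(x_j-z_j)^2)$. The weights are learned from the data (Chapelle et al., 2002; Grandvalet & Canu, 2003), often with $L_1$ regularization (Varma & Babu, 2009). The resulting problem is not convex.

Li and Sminchisescu (2010) showed, under non-degeneracy conditions, that a unique curve of stationary points leaves $\beta=0$, and they traced it numerically. They never found a better local optimum off this path, and they left open whether, and when, it is globally optimal.

Later theory has concentrated on which features are selected. Jordan et al. (2021) showed that gradient flow can remove independent noise features without a penalty. Ruan et al. (2021) proved recovery of main effects and hierarchical interactions with the Laplace kernel. Ruan et al. (2025) studied the population landscape, and Zhu et al. (2025) analyzed reweighting with fresh samples. To our knowledge, no earlier result determines the path or the global minimum when $d$ is proportional to $n$ and the weights can fit noise.

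In this regime a *fixed* kernel behaves like a linear kernel with an extra ridge (El Karoui, 2010; Liang & Rakhlin, 2020). Learning the weights of a *linear* kernel gives the Lasso (Grandvalet, 1998). One might guess that the two facts combine. However, the linearization concerns kernels chosen before the data are seen, and it fails when weight concentrates on a few features.

We show that, for independent $\pm1$ features, the guess is right for the path and can be wrong for the global optimum.

* **The path (Theorem 1).** Let $\gamma<1$, and let each feature have small influence on the response, which may be nonlinear. At every point of the path, the predictor is within $n^{-1/2}$, up to logarithms, of a Lasso predictor with an explicit penalty. As the budget grows, that penalty first falls and then rises.
* **The global optimum (Theorem 3).** For any $\gamma$ and the response model of sec. 3, the normalized global minimum converges to an explicit variational formula. The formula allows finitely many weights of constant size, which we call *spikes*. Spikes turn the Lasso into a group Lasso.
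* **The comparison (Theorem 4 and Corollary 1).** For linear responses and $\gamma<1$, the path is asymptotically optimal exactly when spikes do not help. Both outcomes occur.

Global optimality here always refers to the objective value, up to $o(n)$.

Sec. 2 sets up the problem and determines the path. Sec. 3 computes the global minimum, sec. 4 compares the two, and sec. 5 concludes.

## 2 The Regularization Path

The design $X\in\{\pm1\}^{n\times d}$ has independent uniform entries and columns $x_j$, and $d/n\to\gamma\in(0,\infty)$. The ridge $\lambda>0$, the noise level $\sigma>0$ and the largest budget $\bar D<\infty$ are fixed. Let $H=I-\frac1n\mathbf 1\mathbf 1^T$.

We write $\circ$ for the entrywise product, $e^Z$ for the entrywise exponential, and $Z^o$ for $Z$ with its diagonal set to zero. The norm $\|\cdot\|$ is Euclidean or spectral. For a set $T$ of features, $\chi_T$ is the entrywise product of the $x_j$ with $j\in T$. A *mixture* is a matrix $\sum_T\psi_T\chi_T\chi_T^T$ with $\psi_T\ge0$, and its *mass* is $\sum_T\psi_T$. Entrywise multiplication by a mixture increases the spectral norm by at most its mass as a factor.

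An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-r})$ for every $r$. Constants $c,C$ depend only on the fixed parameters, and $\ell$ denotes a power of $\log n$. All three may change from line to line.

W.o.p. $\|X\|\le C\sqrt n$, and if $\gamma<1$ the smallest singular value of $[\mathbf 1,X]$ is at least $c\sqrt n$ (Rudelson & Vershynin, 2009, after multiplying the rows by random signs). We also use the Hanson–Wright inequality (Rudelson & Vershynin, 2013): for a uniform sign vector $s$,
$$\mathbb P(|s^TZs-\operatorname{tr}Z|>t)\le2\exp\big(-c\min(t^2/\|Z\|_F^2,\ t/\|Z\|)\big).$$

### 2.1 Feature Weighting and the Linear Part of the Kernel

For $\beta\ge0$ with kernel matrix $K=K(\beta)$, the objective is
$$J(\beta)=\min_{\alpha,\alpha_0}\ \tfrac1\lambda\|y-K\alpha-\alpha_0\mathbf 1\|^2+\alpha^TK\alpha=\max_{\alpha\perp\mathbf 1}\ 2\alpha^Ty-\alpha^T(K+\lambda I)\alpha. \tag{1}$$
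It is minimized subject to $\|\beta\|_1\le D$. This is the problem of Li and Sminchisescu, except that we fix the multiplier $\lambda$ where they fix the bound on $\alpha^TK\alpha$.

Call $\beta$ *balanced* if $-\partial_jJ(\beta)$ equals $\eta=\max_k(-\partial_kJ(\beta))$ whenever $\beta_j>0$. The *path* $\mathcal P$ is the connected component of $0$ among the balanced points with $\|\beta\|_1\le\bar D$. This definition needs no non-degeneracy assumption. The set $\mathcal P$ contains the curve that a homotopy algorithm follows, and it continues beyond the point $\eta=0$ where the algorithm stops.

The path has a point of every norm $D\le\bar D$. Indeed, consider the maps sending $u$ to the projection of $u-\nabla J(Du)$ onto the unit simplex. By the theorem of Browder (1960), they have a connected set of fixed points $(D,u)$ joining $D=0$ to $D=\bar D$.

Let $S(u)=\sum_ju_jx_jx_j^T$. For $\|\beta\|_1=D$, put $S=S(\beta)$ and $R=e^S-\mathbf 1\mathbf 1^T-S\succeq0$. Then $K=e^{-D}e^S$, so
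$$K+\lambda I=e^{-D}(\mathbf 1\mathbf 1^T+S+R^o)+\rho(D)I. \tag{2}$$
The effective ridge and the mass of the linear part are
$$\rho(D)=\lambda+1-(1+D)e^{-D},\qquad \kappa(D)=De^{-D}.$$

To control $R^o$, define the symmetric bilinear map
$$N(u,v)=\big(S(u)\circ S(v)-\langle u,v\rangle\mathbf 1\mathbf 1^T\big)^o=\sum_{j\ne k}u_jv_k\big(\chi_{\{j,k\}}\chi_{\{j,k\}}^T-I\big).$$
We have $R=S\circ S\circ\Psi_\beta$, where $\Psi_\beta=\sum_{m\ge0}S^{\circ m}/(m+2)!$ is a mixture of bounded mass. Also $\|\Psi_\beta-\frac12\mathbf 1\mathbf 1^T\|\le C\|S\|\le Cn\|\beta\|_\infty$. Hence, for a mixture $\Psi$ of bounded mass and $b\in\mathbb R^n$,
$$\|(\Psi\circ R)^ob\|\le\|(N(\beta,\beta)\circ\Psi\circ\Psi_\beta)b\|+C\|\beta\|^2\big(\|\Psi b\|+(1+n\|\beta\|_\infty)\|b\|\big). \tag{3}$$

The next estimate is uniform, so it applies to weights that depend on the data.

**Lemma 1** *W.o.p., for all $u,v,b$ and all mixtures $\Psi$ of mass at most one,*
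$$\|N(u,v)\circ\Psi\|\le Cn\|u\|\|v\|,\qquad \|(N(u,v)\circ\Psi)b\|\le Cn^{3/2}\log^2 n\ \|u\|\,\|v\|_\infty\|b\|_\infty .$$

**Proof:** Entrywise multiplication by $\chi_T\chi_T^T$ is conjugation by a diagonal sign matrix, so we may take $\Psi=\mathbf 1\mathbf 1^T$. Each row of $S(u)$ has norm at most $\|X\|\|u\|$. The absolute row sums of $N(u,v)$ are therefore at most $Cn\|u\|\|v\|$, which gives the first bound.

For the second, write $N(u,v)=4\,\mathbb E_{\mathcal I}N(u_{\mathcal I},v_{\mathcal I^c})$, where $\mathcal I$ is a uniformly random set of features. Fix $\mathcal I$ and vectors with $\|a\|,\|u\|,\|v\|_\infty,\|b\|_\infty\le1$. Condition on the columns in $\mathcal I$, with $\|X_{\mathcal I}\|\le C\sqrt n$. Then
$$a^TN(u_{\mathcal I},v_{\mathcal I^c})b=\sum_{k\notin\mathcal I}v_k\,x_k^TZx_k,\qquad Z=\operatorname{diag}(a)\,S(u_{\mathcal I})^o\operatorname{diag}(b).$$
Here $Z$ has zero diagonal and $\|Z\|_F\le C\sqrt n$. By Hanson–Wright, the sum exceeds $n^{3/2}\log^2n$ in absolute value with probability at most $2e^{-cn\log^2n}$. There are only $e^{Cn\log n}$ choices of $\mathcal I$ and of $a,b,u,v$ on a grid of mesh $n^{-10}$. $\square$

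### 2.2 Proof that the path follows the Lasso

In this subsection $\gamma<1$ and we assume:

**(R)** $y_i=F(\text{row }i\text{ of }X)+\sigma\zeta_i$, where $\zeta$ is an independent standard Gaussian vector. The function $F$ is deterministic, and flipping any one coordinate changes it by at most $\log n/\sqrt d$.

For example, $F$ may be any 1-Lipschitz function of $w^Tx$ with $\|w\|_\infty\le\log n/(2\sqrt d)$. Because of the intercept, we may assume that $F$ has mean zero.

If we drop $R^o$ from (2) and minimize over $\|\beta\|_1=D$, we obtain the Lasso
$$P(D)=\min_w\ \frac{\|H(y-Xw)\|^2}{\rho(D)}+\frac{\|w\|_1^2}{\kappa(D)}. \tag{4}$$
Let $\hat w$ be its minimizer and $r=H(y-X\hat w)$. Set
$$\tilde\rho=e^D\rho(D),\quad a^*=r/\tilde\rho,\quad z^*=X^Ta^*,\quad\theta=\|\hat w\|_1/D,\quad\beta^*=|\hat w|/\theta .$$
The optimality conditions give $\|z^*\|_\infty=\theta$, $\hat w=\beta^*\circ z^*$ and $H(S(\beta^*)+\tilde\rho I)a^*=Hy$. Define $Q_{jk}=(a^{*T}(x_j\circ x_k))^2-\|a^*\|^2$.

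We first show that no example or feature dominates the Lasso. The proof uses the leave-one-out method of El Karoui et al. (2013).

**Lemma 2** *W.o.p., for all $0<D\le\bar D$,*
$$\|a^*\|_\infty\le\ell,\quad\|\beta^*\|_\infty\le\ell/n,\quad\theta\le\ell\sqrt n,\quad\|z^*\|\ge n/\ell,\quad\max_{j,k}|Q_{jk}|\le\ell n,\quad\|Q\beta^*\|_\infty\le\ell\sqrt n .$$

**Proof:** McDiarmid's inequality gives $\|y\|_\infty\le\ell$. The vector $\hat w$ minimizes $\|H(y-Xw)\|^2+2p\|w\|_1$ for some $p\in[0,\ell n]$. This function is $cn$-strongly convex, so its minimizer is Lipschitz in $p$. By a grid of polynomial size, it suffices to prove bounds on $r$ and $\hat w$ for fixed $p$.

Delete example $i$. The resulting intercept and coefficients have norm at most $\ell$ and are independent of that example. By Hoeffding's inequality, their residual on it is at most $\ell$. Restoring the example can only shrink that residual, so $\|r\|_\infty\le\ell$.

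Next, delete feature $j$ and set that coordinate to $1$ inside $F$. This moves $y$ by at most $\ell$ in norm, and it gives a solution $(w',r')$ independent of $x_j$. Hence $|x_j^Tr'|\le\ell\sqrt n$, and the full objective has a subgradient of norm at most $\ell\sqrt n$ at $w'$. Strong convexity yields
$$\|\hat w-w'\|\le\ell/\sqrt n,\qquad\|r-r'\|\le\ell .$$
It follows that $\|\hat w\|_\infty\le\ell/\sqrt n$. By Hoeffding's inequality again, $|r^Tx_j|$ and $|r^T(x_j\circ x_k)|$ are at most $\ell\sqrt n$ (the latter vanishes for $k=j$). This bounds $\theta$ and $Q_{jk}$.

The expression $(r'\circ x_j)^TS(|w'|)^o(r'\circ x_j)$ is a quadratic form in $x_j$ with zero diagonal and Frobenius norm at most $\ell n$. So it is at most $\ell n$ in absolute value. Replacing $r'$ by $r$ changes it by at most $\ell n$, because $\|S(|w'|)^o\|\le\ell\sqrt n$. Replacing $w'$ by $\hat w$ then changes it by at most $\ell n\|\hat w-w'\|_1\le\ell n$. Thus $\theta\|Q\beta^*\|_\infty\le\ell n$.

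Finally, $\|X^THy\|$ is $C\sqrt n$-Lipschitz in $\zeta$ and has second moment at least $\sigma^2\|HX\|_F^2\ge cn^2$. Therefore
$$cn\le\|X^THy\|\le Cn\|\hat w\|+C\|z^*\| .$$
Since $\|\hat w\|^2\le D\theta\|\hat w\|_\infty$ and $\|z^*\|\le\sqrt d\,\theta$, we get $\theta\ge\sqrt n/\ell$. This gives the bounds on $\beta^*$ and $Q\beta^*$. Now $\|\hat w\|\le\ell\|z^*\|/n$, and the same display gives $\|z^*\|\ge n/\ell$. $\square$

We now use the connectedness of the path. A balanced point that is close to $\beta^*$ turns out to be much closer, so the path cannot move away.

**Theorem 1** *Let $\gamma<1$ and assume (R). W.o.p., every $\beta\in\mathcal P$ with $D=\|\beta\|_1>0$ satisfies:*

*(a) $\|\beta-\beta^*(D)\|\le\ell/n$ and $|J(\beta)-P(D)|\le\ell\sqrt n$;*

*(b) the kernel predictor is within $\ell/\sqrt n$ of the affine predictor of the Lasso (4), in $L^2$ of the uniform distribution on $\{\pm1\}^d$;*

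*(c) $\eta>0$ if $D\le1$.*

**Proof:** Let $\Lambda$ be a large power of $\log n$. Let $\beta$ be balanced, and suppose that $v=\beta-\beta^*$ has $\|v\|\le\Lambda/n$. In Steps 1–4, $\ell$ does not depend on $\Lambda$, while $\tilde O$ hides powers of $\log n$ that may. We have
$$\|\beta\|\le\ell/\sqrt n,\qquad\|\beta\|_\infty=\tilde O(1/n),\qquad\|v\|_1\le C\Lambda/\sqrt n .$$

*Step 1: the remainder.* Lemma 1 and (3) give $\|R^o\|\le\ell$. Let $b$ be $a^*$ or some $a^*\circ x_j$, so that $\|b\|_\infty\le\ell$ and $|\mathbf 1^Tb|\le\ell\sqrt n$. Using $N(\beta,\beta)=N(\beta+v,\beta^*)+N(v,v)$ in (3), we get
$$\|R^ob\|\le\ell. \tag{5}$$
Let $\alpha$ be the maximizer in (1). Put $a=e^{-D}\alpha$, $z=X^Ta$ and $\Delta=a-a^*$. By (2),
$$H(S+\tilde\rho I+R^o)\Delta=-H\big(S(v)a^*+R^oa^*\big). \tag{6}$$
Here $\tilde\rho I+R^o=\lambda e^DI+R\succeq\lambda I$, and $\|S(v)a^*\|\le\|X\|\theta\|v\|$. Hence $\|\Delta\|=\tilde O(1)$.

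*Step 2: the gradient.* Differentiating (1) gives
$$-e^{-D}\partial_jJ=z_j^2+e_j+(e^D-1)\|a\|^2-a^Te^Sa,\qquad e_j=(a\circ x_j)^T(S^o+R^o)(a\circ x_j). \tag{7}$$
By (5), the part of $e_j$ involving $R^o$ is at most $\ell\sqrt n$ in absolute value. The other part is $(Q\beta^*)_j+(Qv)_j+\tilde O(\sqrt n)$. Thus $\|e\|_\infty=\tilde O(\sqrt n)$, and
$$\langle v,e\rangle\le a^TN(v,\beta)a-\langle v,\beta\rangle\|a\|^2+\ell\Lambda .$$

The middle term is $o(1)$. In the first term, Lemma 1 shows that replacing $a$ by $a^*$ costs $o(1)$, and that $|a^{*T}N(v,\beta^*)a^*|\le\ell\Lambda$.

It remains to bound $a^{*T}N(v,v)a^*$. Split $v=v'+v''$, where $v'$ holds the entries of size at most $n^{-5/4}$. Then $N(v,v)=N(v+v'',v')+N(v'',v'')$. The first part contributes $\tilde O(n^{-1/4})$ by Lemma 1. The second contributes at most $\ell n\|v''\|_1^2=\tilde O(n^{-1/2})$, by the bound on $Q_{jk}$. We conclude that $\langle v,e\rangle\le\ell\Lambda$.

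*Step 3: the two optimality conditions.* Since $\beta$ is balanced and $\sum_jv_j=0$, we have $a^TS(v)a+\langle v,e\rangle\ge0$. The Lasso conditions give $a^{*T}S(v)a^*\le0$. Subtracting, and using $S(v)\preceq S$,
$$-2\Delta^TS(v)a^*\le\Delta^TS\Delta+\langle v,e\rangle .$$
Multiplying (6) by $2\Delta^T$ now gives $2\lambda\|\Delta\|^2\le\ell\Lambda+\ell\|\Delta\|$. Hence $\|\Delta\|\le\ell\sqrt\Lambda$.

*Step 4: back to the weights.* Let $w=\beta\circ z$. Then $HX(w-\hat w)=-\tilde\rho\Delta-HR^oa$, so $\|w-\hat w\|\le\ell\sqrt{\Lambda/n}$.

If $\beta_j>0$, balance gives $z_j^2\ge\|z\|^2/d-2\|e\|_\infty\ge n/\ell$, and we have $v_jz_j=(w_j-\hat w_j)-\beta_j^*x_j^T\Delta$. If $\beta_j=0$, then $|v_j|=|w_j-\hat w_j|/\theta$. Together these give $\|v\|\le\ell\sqrt\Lambda/n$. This is at most $\Lambda/(2n)$ once $\Lambda$ is a large enough power of $\log n$.

The function $\beta\mapsto n\|\beta-\beta^*(\|\beta\|_1)\|$ is continuous and vanishes at $0$. We have shown that it omits $(\Lambda/2,\Lambda]$ on balanced points. So it stays below $\Lambda$ on the connected set $\mathcal P$, and all the estimates above hold there. We now fix $\Lambda$ and absorb it in $\ell$. Since $J-P=e^Dy^T\Delta$, (a) follows.

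*Step 5: the predictor and the multiplier.* For signs $s_j$ and $s=\sum_j\beta_js_j$, let $r_T\ge0$ be the coefficient of $\prod_{j\in T}s_j$ in $e^s-1-s$. From $e^s=\prod_j(\cosh\beta_j+s_j\sinh\beta_j)$ we get $r_T\le\ell/n^2$ for $T\ne\emptyset$. The predictor at $\xi\in\{\pm1\}^d$ is
$$\alpha_0+w^T\xi+\sum_{T\neq\emptyset}r_T(\chi_T^Ta)\prod_{j\in T}\xi_j .$$
The last sum has squared $L^2$ norm at most $(\ell/n^2)\,a^TRa\le\ell/n$. The intercept $\alpha_0=\frac1n\mathbf 1^T(y-Xw-R^oa)$ is within $\ell/\sqrt n$ of the Lasso intercept. This proves (b).

By (7), $e^{-D}\eta\ge(1-D)\|z\|_\infty^2+D\|a\|^2-\ell\sqrt n$. Both $\|z\|_\infty^2$ and $\|a\|^2$ are at least $n/\ell$, which proves (c). $\square$

The solution of (4) depends on $D$ only through the penalty
$$\frac{\rho(D)}{\kappa(D)}=\frac{(1+\lambda)e^D-1-D}{D}.$$
This decreases until the root $D^*\in(0,1)$ of $(1+\lambda)(1-D)e^D=1$, and increases afterwards. So the predictor moves along the Lasso path, turns at a budget that does not depend on the data, and retraces its steps. By (c), the turn comes before the algorithm stops.

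## 3 The Global Optimum

We now allow any $\gamma>0$ and assume:

**(M)** $y=y_0+Xw^*+\sigma\zeta$. The vector $y_0$ is obtained by applying a fixed, arbitrary function to the first $k_0$ features. The coefficients are $w_j^*=\varsigma_jg_j/\sqrt d$, where $\xi=(g,\zeta)$ is a standard Gaussian vector independent of $X$. The scales $\varsigma_j$ are deterministic and bounded, and their empirical distribution converges.

This includes pure noise, and signals supported on a fraction of the features. Let $\Theta$ have the limiting distribution of $\sqrt d\,w_j^*$.

Suppose that a set $A$ of $k$ features carries spikes $b\in[0,\infty)^k$. Their kernel is $K_A=\sum_{T\subseteq A}\pi_T\chi_T\chi_T^T$, where
$$\pi_T=\pi_T(b)=\prod_{j\in T}\frac{1-e^{-2b_j}}2\prod_{j\in A\setminus T}\frac{1+e^{-2b_j}}2 .$$
If the other features are linearized, each of them supplies a group of regressors $\chi_T\circ x_j$. Optimizing their weights is then a group Lasso, as in multiple kernel learning (Bach, 2008).

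Its limiting value is as follows. For $q\ge0$ indexed by the subsets of $A$, let $\|u\|_q^2=\sum_Tu_T^2/q_T$, with $0/0=0$. Let $G$ be a standard Gaussian vector with the same index set, independent of $\Theta$. Let $e_\emptyset$ be the unit vector of the empty set. Define
$$V(q,\rho)=\inf_U\ \frac1\rho\Big(\sqrt{\sigma^2+\mathbb E\|U-\Theta e_\emptyset\|^2}-\sqrt\gamma\,\mathbb E\langle G,U\rangle\Big)_+^2+\gamma\,(\mathbb E\|U\|_q)^2, \tag{8}$$
where $U$ ranges over square-integrable functions of $(\Theta,G)$. Put
$$\mathcal V(b,D')=V\big(\kappa(D')\pi(b),\rho(D')\big),\qquad V_*(D)=\inf\{\mathcal V(b,D'):k\ge0,\ \|b\|_1+D'\le D\}.$$

For fixed $k$, $V$ is non-increasing and continuous in $(q,\rho)$. Continuity in $\rho$, and from below in $q$, follows by scaling. Continuity from above in $q$ follows from weak compactness, because the objective is convex and its sublevel sets are bounded in $L^2$. To see the boundedness, take $t$ large in
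$$\langle G,U\rangle\le t\|U\|+(\|G\|-t)_+\|U\|. \tag{9}$$

### 3.1 A Convex Problem for Each Set of Spikes

We use the following universal form of the theorem of Gordon (1988).

**Theorem 2 (Oymak & Tropp, 2018)** *Let $Z$ be an $m\times p$ matrix with $m\asymp p$, whose entries are independent uniform signs or standard Gaussians. Let $E$ be a non-empty closed subset of the unit ball. Put $\mathcal E=\mathbb E\min_{t\in E}(\sqrt m\|t\|+g^Tt)$, with $g$ standard Gaussian. For fixed $\varepsilon>0$, w.o.p. $\min_E\|Zt\|\ge\mathcal E_+-\varepsilon\sqrt m$. If $E$ is convex, then w.o.p. also $\min_E\|Zt\|\le\mathcal E_++\varepsilon\sqrt m$. The probability bounds do not depend on $E$.*

Let $\mathcal F_A$ be the span of the $\chi_T$ with $T\subseteq A$. The group Lasso and its dual are
$$\begin{aligned}P_A(q,\rho)&=\min_{h\in\mathcal F_A,\,W}\ \frac1\rho\Big\|y-y_0-h-\sum_{j\notin A}\sum_{T\subseteq A}W_{jT}\,\chi_T\circ x_j\Big\|^2+\Big(\sum_{j\notin A}\|W_j\|_q\Big)^2\\&=\max_{\alpha\perp\mathcal F_A}\ 2\alpha^T(y-y_0)-\rho\|\alpha\|^2-\max_{j\notin A}\sum_{T\subseteq A}q_T\big(\alpha^T(\chi_T\circ x_j)\big)^2.\end{aligned}\tag{10}$$
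Its limit is found by the method of Thrampoulidis et al. (2015), applied block by block. For Gaussian blocks, see also Akhtiamov et al. (2024).

**Lemma 3** *Fix $k$ and $\varepsilon>0$. W.o.p., $|P_A(q,\rho)/n-V(q,\rho)|\le\varepsilon$ for all $|A|\le k$, $0\le q_T\le1$ and $\lambda\le\rho\le\lambda+1$. For fixed $A,q,\rho$ and a large enough constant $B$, the same holds under the constraint $|W_{jT}|\le B/\sqrt d$.*

**Proof:** There are polynomially many sets $A$, both sides are monotone in $(q,\rho)$, and $V$ is continuous. So we may fix $A,q,\rho$, with $|A|=k$.

Condition on $X_A$, and split the rows into blocks according to their sign pattern $c\in\{\pm1\}^A$. Block $c$ has $n_c\sim2^{-k}n$ rows. On it, the fit is affine with slope $W^c=\sum_TW_{\cdot T}\prod_{j\in T}c_j$. Multiply the rows by random signs. The residual norm on block $c$ is then $\|Z_ct_c\|$, where $t_c=(\sigma,\text{intercept},w^*-W^c)$ and the matrices $Z_c$ are independent and as in Theorem 2.

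At a minimizer, $\|Z_ct_c\|\le C\sqrt n$ and $\|t_c\|_1\le C\sqrt d+2\|t_c\|$. Apply Theorem 2 to the unit vectors whose $L_1$ norm is a small multiple of $\sqrt d$, bounding $g^Tt$ coordinatewise as in (9). This shows that $\|t_c\|$ is bounded. We may therefore restrict every $t_c$ to a large fixed ball.

Given the other blocks, the problem is to minimize $\|Z_ct_c\|^2/(\rho n)+\psi(t_c)$ with $\psi$ convex. The first term is bounded, so boundedly many sublevel sets of $\psi$ determine the minimum up to $\varepsilon$. Apply Theorem 2 and Gaussian concentration to these sets. This allows us to replace $\|Z_ct_c\|$ by $(\sqrt{n_c}\|t_c\|+g_c^Tt_c)_+$, which is again convex. We do this for each block in turn.

In the new problem the intercepts can be set to zero at a cost of $o(1)$. Put $U=\sqrt d\,W$. The value now depends, up to $o(1)$, only on the empirical distribution of $(\sqrt d\,w_j^*,(g_{cj})_c)$. It is continuous in the quadratic Wasserstein distance, as one sees by coupling and taking conditional expectations of $U$. So it converges to the infimum of
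$$\frac{2^{-k}}\rho\sum_c\Big(\sqrt{\sigma^2+\mathbb E(U^c-\Theta)^2}-\sqrt{2^k\gamma}\ \mathbb E[g_cU^c]\Big)_+^2+\gamma(\mathbb E\|U\|_q)^2 .$$

Set $G_T=2^{-k/2}\sum_cg_c\prod_{j\in T}c_j$. The group $\{\pm1\}^A$ permutes the blocks and changes the signs of $U_T$ and $G_T$ together. This objective and (8) are both convex and invariant, so in both we may average $U$ over the group. For an averaged $U$ all blocks contribute equally, and the two objectives agree by Parseval's identity.

The constraint on $|W_{jT}|$ is convex and invariant, and bounded $U$ are dense. This gives the last claim. $\square$

Given $X$, the maximizer of a dual such as (10) is a proximal map of the response. It is therefore an odd, $C$-Lipschitz function of $\xi$. We write $\mathbb E_\xi$ for expectation given $X$.

**Lemma 4** *Let $\alpha$ be an odd, $C$-Lipschitz function of $\xi$, and let $\Sigma=\mathbb E_\xi\alpha\alpha^T$. Then:*

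*(a) $\Sigma\preceq CI$, and $\operatorname{Var}_\xi(\alpha^TZ\alpha)\le C\|Z\|_F^2$ for symmetric $Z$.*

*(b) On the event of Lemma 1, fix a constant $B$ and a mixture $\Psi$ of bounded mass. Then $\sup_{0\le\beta\le B/d}\|(\Psi\circ R(\beta))^o\alpha\|\le\ell$, both in $L^2$ and w.o.p.*

**Proof:** Part (a) is the Gaussian Poincaré inequality, applied first to $u^T\alpha$ and then to $\alpha^TZ\alpha$. By (a) and Gaussian concentration, $\|\alpha\|_\infty\le\ell$ and $\|\Psi\alpha\|\le\ell n$ in both senses. Part (b) now follows from (3) and Lemma 1. $\square$

### 3.2 Proof of the formula

The main difficulty comes from weights between $1/d$ and a constant. They cannot be linearized, and they are too numerous to treat as spikes. We show that they never do better than the extra ridge they would provide if they were spread out.

**Lemma 5** *Assume (M). For every small $\varepsilon>0$ there is $\tau>0$ such that, w.o.p., every $\beta\ge0$ with $\|\beta\|_1\le\bar D$ has a set $A\subseteq\{j:\beta_j>\tau\}$ with*
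$$J(\beta)/n\ge\mathcal V\big(\beta_A,\ \|\beta\|_1-\|\beta_A\|_1\big)-C\sqrt\varepsilon .$$

**Proof:** In this proof, $C$ does not depend on $\varepsilon$ or on the scales chosen below.

*Step 1: scales.* Let $B_0=B_0(\varepsilon)$ be large. Starting from $\tau_0=1$, define
$$\delta_i=\varepsilon^22^{-\bar D/\tau_i},\qquad\m\mathcal B_i=\{2^lB_0:0\le l\le2\bar D/\delta_i\},\qquad\tau_{i+1}=\min\big(\tau_i,(\varepsilon/\max\mathcal B_i)^2\big).$$
Given $\beta$, there is an $i\le\bar D/\varepsilon$ such that the weights in $(\tau_{i+1},\tau_i]$ sum to at most $\varepsilon$. Also
$$\sum_{B\in\mathcal B_i}(B/d)\,\#\{j:\beta_j>B/d\}\le2\bar D,$$
so some $B\in\mathcal B_i$ has $\#\{j:\beta_j>B/d\}\le\delta_id/B$. Put
$$A_0=\{\beta_j>\tau_i\},\quad A=\{\beta_j>\tau_{i+1}\},\quad M=\{B/d<\beta_j\le\tau_{i+1}\},\quad L=\{\beta_j\le B/d\}.$$
Then $2^{|A_0|}|M|\le\varepsilon^2d/B$. We take $\tau$ to be the smallest possible $\tau_{i+1}$.

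*Step 2: classes.* Round each weight in $A\cup M$ up to a multiple of $1/d$. Do the same for the total weight of $L$, spreading the increase evenly. This adds mass at most $\varepsilon$. Since $K(\beta+u)\succeq e^{-\|u\|_1}K(\beta)$ for $u\ge0$, the old objective is at least $e^{-\varepsilon}$ times the new one.

Group the rounded vectors into classes that share $i,B,A_0,A,M$, the weights on $A\cup M$, and $D_L=\|\beta_L\|_1$. Since $|A\cup M|\le d/B_0$, there are at most $e^{hn}$ classes, where $h\to0$ as $B_0\to\infty$.

Fix a class. Put $D_M=\|\beta_M\|_1$, $D'=D_M+D_L$, $\rho=\rho(D')$, $S_M=S(\beta_M)$ and $S_L=S(\beta_L)$. Split $K=K_1+K_2$, where
$$K_1=e^{-D'}K_A\circ e^{S_M},\qquad K_2=K_1\circ(S_L+R(\beta_L)).$$
The matrix $K_1$ is constant on the class, and $\|K_2\|\le CB$.

*Step 3: a certificate that does not see $M$.* Let $\tilde y=y-y_0-X_Mw_M^*$. Let $\alpha$ maximize, over all of $\mathbb R^n$,
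$$\mathcal D(\alpha)=2\alpha^T\tilde y-\rho\|\alpha\|^2-e^{-D'}D_L\max_{j\in L}(\alpha\circ x_j)^TK_A(\alpha\circ x_j).$$
Compared with (10) for $q=e^{-D'}D_L\pi(\beta_A)$, we have removed constraints and features, which can only raise the value. We have also changed the response by $X_Mw_M^*$, whose mean square norm is at most $C\varepsilon n$. By Lemma 3 and Markov's inequality, w.o.p. in $X$ and for all classes,
$$\mathbb E_\xi\mathcal D(\alpha)\ge n\big(V(q,\rho)-C\sqrt\varepsilon\big). \tag{11}$$

The matrix $\Sigma=\mathbb E_\xi\alpha\alpha^T\preceq CI$ is independent of $X_M$. If $T$ meets $M$, then $\chi_T$ is a uniform sign vector independent of $\Sigma$. By Hanson–Wright,
$$\chi_T^T\Sigma\chi_T\le\operatorname{tr}\Sigma+\varepsilon n \tag{12}$$
fails with probability at most $2e^{-c\varepsilon^2n}$. Take $B_0$ large. Then w.o.p. (12) holds for all classes and all $T$ that meet $M$ and have at most one element in $L$.

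For other $T$ we use $\chi_T^T\Sigma\chi_T\le Cn$. The mixture $\Gamma=e^{S_M}-\mathbf 1\mathbf 1^T$ gives mass only $\prod_{j\in M}\cosh\beta_j-1\le C\varepsilon$ to the empty set.

*Step 4: the heavy part.* Let $B'=B/\varepsilon$. Let $\alpha'$ minimize $\alpha'^TK_1\alpha'+B'\|\alpha-\alpha'\|^2$ subject to $\alpha'\perp\mathbf 1$ and $\alpha'\perp y_0$. The minimum is a quadratic form $\alpha^T\Phi\alpha$ with $0\preceq\Phi\preceq B'I$.

Write $K_1=K_{\rm low}+K_{\rm rest}$, where
$$K_{\rm low}=e^{-D'}\Big(K_A+\sum_{T\subseteq A_0}\pi_T\chi_T\chi_T^T\circ S_M\Big)$$
has rank $r\le2^{|A|}+\varepsilon^2d/B$. Since $\sum_{T\not\subseteq A_0}\pi_T\le C\varepsilon$, the rest is a mixture of mass at most $e^{-D'}(e^{D_M}-1-D_M)+C\varepsilon$.

Let $\Phi_0=B'I-B'^2(K_{\rm rest}+B'I)^{-1}$, so that $0\preceq\Phi_0\preceq K_{\rm rest}$. By the resolvent identity, $\Phi-\Phi_0$ has rank at most $r+2$. Its norm is at most $B'$, so its trace norm is at most $C\varepsilon n$. With (12), this gives
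$$\mathbb E_\xi\big[\alpha'^TK_1\alpha'+B'\|\alpha-\alpha'\|^2\big]\le e^{-D'}(e^{D_M}-1-D_M)\operatorname{tr}\Sigma+C\varepsilon n. \tag{13}$$
In particular $\mathbb E_\xi\|\alpha-\alpha'\|^2\le C\varepsilon n/B$.

*Step 5: the light part.* We have
$$e^{D'}K_2=K_A\circ S_L+K_A\circ\Gamma\circ S_L+K_A\circ e^{S_M}\circ R(\beta_L).$$
We bound the quadratic form of each term at $\alpha$, uniformly over the class.

* The first is at most $D_L\max_{j\in L}(\alpha\circ x_j)^TK_A(\alpha\circ x_j)$.
* The second is $\sum_{j\in L}\beta_jY_j$, where $Y_j=(\alpha\circ x_j)^T(K_A\circ\Gamma)(\alpha\circ x_j)$. By (12), $\mathbb E_\xi Y_j\le(e^{D_M}-1)\operatorname{tr}\Sigma+C\varepsilon n$. By Lemma 4(a), the standard deviation of $Y_j$ is at most
$$C\|\Gamma\|_F\le C\|X\|^2\|\beta_M\|\le Cn\sqrt{\tau_{i+1}}\le C\varepsilon n/B .$$
Since $\beta_j\le2B/d$, the expected supremum is at most $D_L(e^{D_M}-1)\operatorname{tr}\Sigma+C\varepsilon n$.
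* By Lemma 4(b), the third has expected supremum at most $e^{D_M}(e^{D_L}-1-D_L)\operatorname{tr}\Sigma+o(n)$.

Because $\|K_2\|\le CB$, replacing $\alpha$ by $\alpha'$ costs at most $C\sqrt\varepsilon\,n$.

Including (13), the coefficients of $\operatorname{tr}\Sigma$ in the bound on $\alpha'^TK\alpha'$ add up to $e^{-D'}(e^{D'}-1-D')=\rho-\lambda$. Using $\alpha'$ in (1), we obtain
$$\mathbb E_\xi\inf_{\rm class}J\ \ge\ \mathbb E_\xi\mathcal D(\alpha)-C\sqrt\varepsilon\,n. \tag{14}$$

*Step 6: the union bound.* The function $\inf_{\rm class}\sqrt J$ is $C$-Lipschitz in $\xi$. It falls $\varepsilon\sqrt n$ below its mean with probability at most $e^{-c\varepsilon^2n}$, and its variance is at most $C$. For large $B_0$, (11) and (14) therefore bound $J$ from below on all classes at once.

Finally, undo the rounding. This changes $\rho$ by at most $\varepsilon$. Each $q_T$ is at most $o(1)$ more than the corresponding entry of $\kappa(D')\pi(\beta_A)$ for the original $\beta$. Monotonicity and continuity of $V$ finish the proof. $\square$

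**Theorem 3** *Assume (M) and let $\gamma>0$. For every $D\le\bar D$,*
$$\frac1n\min_{\beta\ge0,\ \|\beta\|_1\le D}J(\beta)\longrightarrow V_*(D)\quad\text{in probability.}$$

**Proof:** Lemma 5 gives the lower bound. For the upper bound, fix $b$ and $D'$ with $\|b\|_1+D'\le D$. By continuity we may assume that $D'>0$, that all entries of $b$ are positive, and that $k\ge k_0$. Put the spikes on the first $k$ features, so that $y_0\in\mathcal F_A$. Let $q=\kappa(D')\pi(b)$, $\rho=\rho(D')$ and $L=A^c$.

Lemma 3 gives a $W$ with entries $O(d^{-1/2})$ and objective at most $n(\mathcal V(b,D')+\varepsilon)$. Consider weights on $L$ that sum to $D'$ and are proportional to $\|W_j\|_q+\varepsilon/\sqrt d$. They are at most $B/d$ for a constant $B$. Their quadratic penalty $\sum_jD'\|W_j\|_q^2/\beta_j$ exceeds the group penalty by at most $C\varepsilon n$. Hence, with $K_{\rm lin}=e^{-D'}K_A\circ S(\beta_L)$,
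$$\min_{\substack{0\le\beta_L\le B/d\\ \|\beta_L\|_1=D'}}\ \max_{\alpha\perp\mathcal F_A}\ 2\alpha^Ty-\alpha^T(K_{\rm lin}+\rho I)\alpha\ \le\ n\big(\mathcal V(b,D')+C\varepsilon\big).$$

Take a saddle point $(\beta_L,\alpha)$ and let $\beta=(b,\beta_L)$. The value above equals $\alpha^T(K_{\rm lin}+\rho I)\alpha$. Also $y=h+(K_{\rm lin}+\rho I)\alpha$, where $h\in\mathcal F_A$ and $\|h\|\le C\sqrt n$.

Let $K'=K(\beta)+\lambda I-e^{-D'}K_A\succeq\lambda I$. Lemma 4(b) applies to $\alpha$ and shows that $\|K'\alpha-(K_{\rm lin}+\rho I)\alpha\|\le\ell$.

Now $\sqrt{J(\beta)}$ is a seminorm in the response. It is $O(1)$ at $h$, because all $\pi_T$ are positive. It is at most $(\alpha^TK'\alpha)^{1/2}$ at $K'\alpha$, and at most $\ell$ at the remaining error. So $J(\beta)\le n(\mathcal V(b,D')+C\varepsilon)+o(n)$. $\square$

## 4 When the Path Is Globally Optimal

Without spikes, the best value within the budget is
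$$V_0(D)=\min_{D'\le D}\mathcal V(\emptyset,D').$$
We compare it with $V_*(D)$ by expressing (8) through distances to the ellipsoid $\mathcal B_\pi=\{z:\sum_T\pi_Tz_T^2\le1\}$.

We use the identities $\sqrt x=\min_{s>0}(x/2s+s/2)$ and, for $x'\ge0$,
$$x_+^2/\rho+x'^2/\kappa=\sup_{t\ge0}\frac{(x+tx')_+^2}{\rho+\kappa t^2}.$$
For fixed $s$ the problem is convex in $U$. We may thus apply the minimax theorem to the square root of the objective, and then minimize over $U$ pointwise. This gives
$$V(\kappa\pi,\rho)=\inf_{s\ge\sigma}\ \sup_{t\ge0}\ \frac{\phi_\pi(s,t)_+^2}{\rho+\kappa t^2}, \tag{15}$$
where
$$\phi_\pi(s,t)=\frac{\sigma^2+\mathbb E\Theta^2}{2s}+\frac s2-\frac{\gamma s}2\,\mathbb E\operatorname{dist}^2\Big(\frac{\Theta}{s\sqrt\gamma}e_\emptyset+G,\ t\mathcal B_\pi\Big).$$
We write $\phi_1$ for the case without spikes, in which $\mathcal B_\pi=[-1,1]$.

The next lemma says that, at a high threshold $t$, one regressor fits more than a group of the same total weight. It is in the spirit of the tail comparisons of Székely and Bakirov (2003).

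**Lemma 6** *There is $t_0=t_0(\bar D)$ with the following property. For all $t\ge t_0$, $\mu\in\mathbb R$ and $\pi=\pi(b)$ with $\|b\|_1\le\bar D$,*
$$\mathbb E\operatorname{dist}^2(\mu e_\emptyset+G,\ t\mathcal B_\pi)\le\mathbb E(|\mu+G_\emptyset|-t)_+^2 .$$

**Proof:** Let $\omega=1-\pi_\emptyset$, which we may assume positive. Let $\pi_*=\max_{T\ne\emptyset}\pi_T$, so that $\pi_*\le\min(\omega,\frac12)$ and $\pi_*\le\pi_\emptyset\tanh\bar D$. Put
$$Y=\sum_{T\ne\emptyset}\pi_TG_T^2,\qquad x=\frac{t^2-\min(Y,0.9t^2)}{\pi_\emptyset}\ge0.1t^2,\qquad f(x)=\mathbb E(|\mu+G_\emptyset|-\sqrt x)_+^2 .$$
Clip the first coordinate at $\pm\sqrt x$, and project the others onto $\{\sum_{T\neq\emptyset}\pi_Tz_T^2\le0.9t^2\}$. The result lies in $t\mathcal B_\pi$. So the left side is at most $\mathbb Ef(x)+\mathbb E\,\delta^2$, where $\delta$ is the distance moved by the projection.

By Lagrange duality,
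$$\delta^2=\sup_{\nu\ge0}\ \nu\Big(\sum_{T\ne\emptyset}\frac{\pi_TG_T^2}{1+\nu\pi_T}-0.9t^2\Big).$$
For $\nu\in[(l-1)/\pi_*,\,l/\pi_*]$, this expression is at most $(Y_l-0.9t^2l/\pi_*)_+$. Here $Y_l$ is a sum of the $G_T^2$ with coefficients in $[0,1]$ that total at most $l/\pi_*$. We have $\mathbb Ee^{0.45Y_l}\le e^{1.2l/\pi_*}$ and $u_+\le e^{0.45u}$. Summing over $l\ge1$ gives, for large $t$,
$$\mathbb E\,\delta^2\le2e^{-0.4t^2/\pi_*}\le2\omega e^{-0.6t^2}.$$

Fix $c_0\in(\frac12,1)$ with $2c_0\tanh\bar D<1$. We have $-f'(x)=\mathbb E(|\mu+G_\emptyset|-\sqrt x)_+/\sqrt x$. By the monotone likelihood ratio property, the mean excess of $|\mu+G_\emptyset|$ over $\sqrt x$ is smallest at $\mu=0$, where it is asymptotic to $1/\sqrt x$. Hence $(\log(-f'))'\ge-c_0$ on $[0.1t^2,\infty)$ for large $t$, uniformly in $\mu$. Integrating,
$$f(x)\le f(t^2)+|f'(t^2)|\,\big(e^{-c_0(x-t^2)}-1\big)/c_0 .$$

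Now $x-t^2\ge(\omega t^2-Y)/\pi_\emptyset$ and $\mathbb Ee^{c_0Y/\pi_\emptyset}\le e^{C\omega/\pi_\emptyset}$. For large $t$ this gives $\mathbb Ee^{-c_0(x-t^2)}\le e^{-\omega}$, and so
$$\mathbb Ef(x)\le f(t^2)-\tfrac\omega2|f'(t^2)|.$$
Finally, $|f'(t^2)|\ge\mathbb E(|G_\emptyset|-t)_+/t\ge4e^{-0.6t^2}$ for large $t$. $\square$

**Theorem 4** *(a) There is $c_1$, depending only on $\bar D$, such that $V_*(D)=V_0(D)$ whenever $D\le\bar D$ and*
$$\gamma\lambda\ge c_1\big(1+\mathbb E\Theta^2/\sigma^2\big)\min(D,1).$$

*(b) For every $\lambda>0$ and every sufficiently small $\gamma$, there are $D_1,\delta>0$ such that $V_*(D)\le V_0(D)-\delta\sigma^2$ whenever $D\ge D_1$ and $\mathbb E|\Theta|\le\delta\sigma$.*

**Proof:** (a) Let $c'=\mathbb E(|G_\emptyset|-t_0)_+$. For $s\ge\sigma$ and $t\le t_0$, we have
$$\partial_t\phi_1\ge c'\gamma s,\qquad\phi_1\le s(1+\mathbb E\Theta^2/\sigma^2).$$
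The denominator in (15) has logarithmic derivative at most $2t_0\kappa/\rho\le2t_0\min(D,1)/\lambda$. So with $c_1=t_0/c'$, the ratio in (15) for $\phi_1$ is non-decreasing on $[0,t_0]$, and its supremum may be taken over $t\ge t_0$. There $\phi_\pi\ge\phi_1$ by Lemma 6. Hence $\mathcal V(b,D')\ge\mathcal V(\emptyset,D')$ for all admissible $b$ and $D'$.

(b) By scaling, take $\sigma=1$. Let $G$ be standard Gaussian in $\mathbb R^2$, let $\bar\Phi$ be the Gaussian tail function, and put
$$\delta_1=\mathbb E(|G_\emptyset|-1)_+^2=4\bar\Phi(1)-\sqrt{2/(\pi e)}<0.151,$$
$$\delta_2=\mathbb E(\|G\|-\sqrt2)_+^2=2/e-4\sqrt\pi\,\bar\Phi(\sqrt2)>0.178 .$$

Since $\mathbb E(|\mu+G_\emptyset|-1)_+^2\le\delta_1+\mu^2$, we have
$$\phi_1(s,1)\ge\frac1{2s}+\frac s2(1-\gamma\delta_1)\ge\sqrt{1-\gamma\delta_1}.$$
Also $\rho(D')+\kappa(D')\le1+\lambda$. So for every $D$ and every $\Theta$,
$$V_0(D)\ge\frac{1-\gamma\delta_1}{1+\lambda}.$$

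Now let $\Theta=0$, and take one spike with $\pi=(\frac12,\frac12)$. In (8), use $U=\sqrt\gamma\,(1-\sqrt2/\|G\|)_+G$. With $m=\sqrt2\,\mathbb E(\|G\|-\sqrt2)_+$, this gives
$$V(\kappa\pi,\rho)\le\frac{(1-\gamma\delta_2/2-\gamma m)^2}{\rho}+\frac{\gamma^2m^2}{\kappa}.$$
Let $D'$ be the larger root of $\kappa(D')=(1+\lambda)\gamma m$. As $\gamma\to0$ we have $D'\to\infty$, so
$$\rho(D')=1+\lambda-\kappa-\kappa/D'=(1+\lambda)(1-\gamma m+o(\gamma)).$$
The upper bound becomes $(1-\gamma\delta_2+o(\gamma))/(1+\lambda)$. For small $\gamma$ it is strictly below the lower bound on $V_0$.

By continuity, the gap persists for a large finite spike $b$, and we set $D_1=b+D'$. For general $\Theta$, use $U+\Theta e_\emptyset$. The first term of (8) is unchanged, and $\mathbb E\|U\|_q$ grows by at most $\mathbb E|\Theta|/\sqrt{q_\emptyset}$. So the gap persists when $\mathbb E|\Theta|$ is small. $\square$

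The condition on $\mathbb E|\Theta|$ allows a signal of any strength, provided that it is carried by a small enough fraction of the features.

**Corollary 1** *Let $\gamma<1$, assume (M) with $y_0=0$, and let $D\le\bar D$. Then, in probability,*
$$\frac1n\Big(\min_{\beta\in\mathcal P,\ \|\beta\|_1\le D}J(\beta)-\min_{\beta\ge0,\ \|\beta\|_1\le D}J(\beta)\Big)\longrightarrow V_0(D)-V_*(D).$$
*The limit is zero in case (a) of Theorem 4 and positive in case (b). Whenever it is positive, there is $\tau>0$ such that, with probability tending to one, every global minimizer has a weight above $\tau$, while all weights on the path are at most $\ell/n$.*

**Proof:** Given $w^*$, assumption (R) holds w.o.p. The path has points of every norm, so by Theorem 1 and Lemma 3 the first minimum is $nV_0(D)+o(n)$. Theorem 3 gives the second.

If $\|\beta\|_\infty\le\tau$, then $A=\emptyset$ in Lemma 5, so $J(\beta)/n\ge V_0(D)-C\sqrt\varepsilon$. For small $\varepsilon$, such a $\beta$ is not a global minimizer. The bound on the path follows from Theorem 1(a) and Lemma 2. $\square$

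Case (b) includes $\Theta=0$, where no feature is relevant. The global optimum then uses one or more arbitrary features to split the sample into parts, which lets the remaining features fit the noise separately on each part.

## 5 Conclusion

For independent binary features with $d$ proportional to $n$, we determined the feature selection path when $d/n\to\gamma<1$ and every feature has small influence. We also computed the global minimum for every $\gamma$ under model (M). For linear responses with $\gamma<1$, the question of Li and Sminchisescu reduces to whether $V_0=V_*$, and each answer occurs on an open set of parameters. When the path misses the optimum, it does so because it never gives any feature a large weight.

Several cases remain open: the path for $\gamma\ge1$, the path when a few features have large influence, and designs that are continuous or dependent. The exact boundary between the two regimes is determined by (15), but we have not evaluated it.
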